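\documentclass[12pt]{amsart}
\usepackage{lmodern}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}
\def\Er{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\Rr{{\mathbb R}}
\def\Ac{{\mathcal{A}}}
\def\Bc{{\mathcal{B}}}
\def\Ec{{\mathcal{E}}}
\def\Fc{{\mathcal{F}}}
\def\Gc{{\mathcal{G}}}
\def\Ic{{\mathcal{I}}}
\def\Lc{{\mathcal{L}}}
\def\one{{\mathbf 1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title[Best Independent Approximations]{Existence and Uniqueness of Best Independent Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{AMS-classification primary 60A10, secondary 41A50, 41A52, 49Q22}
\begin{abstract}
We determine the probability spaces $(\Omega,\Fc,\Pr)$ and sub sigma algebras $\Ac$ for which every $m$-dimensional random variable in $L^p$, $1<p\le\infty$, has a nearest random variable independent of $\Ac$. For $m=1$ no hypothesis is needed. For $m\ge2$ it is necessary and sufficient that $\Ac$ be trivial, or that all real random variables independent of $\Ac$ be discrete, or that, outside its relative atoms, $\Fc$ be nowhere countably generated over $\Ac$. This extends a theorem of Delbaen and Majumdar and, for $m\ge2$, corrects its hypothesis. For $1<p<\infty$ and the Euclidean norm, every random variable has exactly one such approximation if and only if the events independent of $\Ac$ form a sigma algebra.
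\end{abstract}
\maketitle

\section{Notation and Preliminaries}

Fix a probability space $(\Omega,\Fc,\Pr)$ and a sub $\sigma$-algebra $\Ac$ of $\Fc$. Random variables take their values in a nonzero real separable dual Banach space $E$, with norm $|\cdot|$ and Borel $\sigma$-algebra $\Ec$. The main example is the Euclidean space $\Rr^m$. For $1\le p\le\infty$ let $\Ic_p$ be the set of elements of $L^p=L^p(\Omega,\Fc,\Pr;E)$ that are independent of $\Ac$. A {\em best approximation} of $X\in L^p$ is an element $Y\in\Ic_p$ with
$$
\Vert X-Y\Vert_p=\inf\{\Vert X-Z\Vert_p\mid Z\in\Ic_p\}.
$$
We ask for which pairs $\Ac\subset\Fc$ every $X$ has a best approximation, and for which pairs it has exactly one.

In fair regression $\Ac$ is generated by a sensitive attribute, $\Fc$ is the information a predictor may use, and independence is called demographic parity. For $p=2$ and absolutely continuous conditional distributions of $X$, the problem is solved by transporting these distributions to their Wasserstein barycenter, see \cite{Chzhen}, \cite{LLR}, \cite{XS}. Recent papers such as \cite{WZW} and \cite{ZT} still make this connection under the assumption that the distributions have no atoms or that optimal plans are given by maps. The work closest to ours is that of Delbaen and Majumdar \cite{DM}, who put no condition on the distribution of $X$. Their Theorem 7 states that a best approximation exists in $L^2(\Rr^m)$ as soon as some uniformly distributed $U$ is independent of $\Ac$. They also treat one example in which there is no such $U$.

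We show that in dimension one their hypothesis can be removed altogether, for all $1\le p\le\infty$. In higher dimension and for $1<p\le\infty$ we give a necessary and sufficient condition, Theorem \ref{main}. It shows that for $m\ge2$ the hypothesis of \cite{DM} is neither necessary nor sufficient. The construction given there is valid when $U$ is independent of $\Ac\vee\sigma(X)$, see Remark \ref{gap}. For $p=1$ the condition is different, and we find it only under the hypothesis of \cite{DM} (Theorem \ref{one}). Uniqueness is settled for Euclidean $\Rr^m$ and $1<p<\infty$ (Theorem \ref{unique}).

On a general space a barycenter need not be the distribution of any variable independent of $\Ac$, so we cannot start from it. We take instead a minimising sequence and pass to the limit along a subsequence whose indices are $\Ac$-measurable. On one part of $\Omega$ the limit is a random variable. On the rest it is a family of transport plans, as in \cite{DM}, and the question becomes whether these plans can be replaced by a random variable at no extra cost.

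Relations between sets or random variables hold up to null sets, and all sub $\sigma$-algebras contain the null sets of $\Fc$. The complement of $A$ is $A'$. If $\Pr[D]>0$, then $\Pr_D$ and $\Er_D$ denote probability and expectation conditional on $D$. For $Z$ defined on $D$ with values in a Polish space, $\Lc_D(Z)$ is a regular version of
$$
F\mapsto\Pr[D\cap\{Z\in F\}\mid\Ac].
$$
Thus $Z$ is independent of $\Ac$ exactly when $\Lc_\Omega(Z)$ is nonrandom. We call $U$ {\em uniform on $D$ over} a $\sigma$-algebra $\Gc$ if, under $\Pr_D$, it is uniformly distributed on $[0,1]$ and independent of $\Gc$.

\begin{definition}
A non-null set $B\in\Fc$ is a relative atom over $\Gc\subset\Fc$ if $\Fc$ and $\Gc$ have the same trace on $B$. A set $B\in\Fc$ is countably generated over $\Ac$ if $\Fc$ and $\Ac\vee\sigma(T)$ have the same trace on $B$ for some real random variable $T$.
\end{definition}

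Both properties pass to non-null subsets. The second is stable under countable unions, because countably many variables and indicators can be coded by one real variable. Choose a maximal disjoint family $(B_i)_{i\in I}$ of relative atoms over $\Ac$. It is countable, and we denote its union by $\Omega_a$. There is a largest set that is countably generated over $\Ac$. It contains $\Omega_a$ and we write it as the disjoint union $\Omega_a\cup\Omega_c$. Its complement is $\Omega_s$. The partition
$$
\Omega=\Omega_a\cup\Omega_c\cup\Omega_s
$$
into an atomic, a countably generated and a saturated part is a coarse form of Maharam's decomposition \cite{Mah}. We put
$$
w_i=\Pr[B_i\mid\Ac],\qquad \theta=\essinf\,\Pr[\Omega_c\cup\Omega_s\mid\Ac].
$$
On each $B_i$ every random variable agrees with an $\Ac$-measurable one, which we always take to be $0$ on $\{w_i=0\}$.

The next two lemmas are known in substance. The first is a conditional form of the purification theorem of Dvoretzky, Wald and Wolfowitz \cite{DWW}, compare \cite{AS}, and we prove it by the extreme point argument of Lindenstrauss \cite{Lin}. For the second see \cite{Del}, \cite{Ryff} and \cite{Vid}.

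\begin{lemma}\label{pure}
Suppose that $D\in\Fc$ contains no relative atom over $\Gc$. Let $q_j\ge0$ and $c_j\ge0$ be countably many random variables with $\sum_jq_j=\one_D$ and $\sum_j\Er[c_jq_j]<\infty$. There is a measurable partition $(C_j)$ of $D$ with
$$
\Pr[C_j\mid\Gc]=\Er[q_j\mid\Gc]\ \text{ for all }j,\qquad \sum_j\Er[c_j\one_{C_j}]\le\sum_j\Er[c_jq_j].
$$
\end{lemma}
{\bf Proof} Let $Q$ be the set of families $(r_j)$ in $L^\infty(\Fc;\Rr)$ with $r_j\ge0$, $\sum_jr_j\le\one_D$ and $\Er[r_j\mid\Gc]=\Er[q_j\mid\Gc]$. It is convex, and compact for the product of the weak$^*$ topologies. Taking expectations shows that $\sum_jr_j=\one_D$ for $r\in Q$. The function $r\mapsto\sum_j\Er[c_jr_j]$ is affine, finite at $q$, and lower semicontinuous as the supremum of its truncations. Its minimisers form a nonempty compact face of $Q$, which by the Krein--Milman theorem contains an extreme point $r$ of $Q$.

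Suppose the $r_j$ are not all indicators. Then $C=\{r_j\ge\eta,\ r_k\ge\eta\}$ is non-null for some $j\ne k$ and $\eta>0$. Choose a measurable $H\subset C$ that is not in the trace of $\Gc$ on $C$ and put
$$
g=\one_H\,\Pr[C\mid\Gc]-\one_C\,\Pr[H\mid\Gc].
$$
Then $|g|\le\one_C$ and $\Er[g\mid\Gc]=0$. Also $g\neq0$, since otherwise $H=C\cap\{\Pr[H\mid\Gc]>0\}$. Replacing $(r_j,r_k)$ by $(r_j\pm\eta g,r_k\mp\eta g)$ gives two different points of $Q$ with midpoint $r$, a contradiction.\hfill$\Box$

\begin{lemma}\label{unif}
Suppose that the non-null set $D$ contains no relative atom over $\Gc$.
\begin{enumerate}
\item There is a variable $U$ that is uniform on $D$ over $\Gc$.
\item Let $T$ be real and let $F^{-1}(\omega,\cdot)$ be its conditional quantile function given $\Gc$ under $\Pr_D$. There is $V$, uniform on $D$ over $\Gc$, with $T=F^{-1}(\cdot,V)$ on $D$.
\item If $\Gc=\Ac$ and $D\subset\Omega_c$, there is $V$, uniform on $D$ over $\Ac$, such that $\Fc$ and $\Ac\vee\sigma(V)$ have the same trace on $D$.
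\end{enumerate}
\end{lemma}
{\bf Proof} Lemma \ref{pure} splits any measurable subset of $D$ into two parts with equal conditional probabilities. Repeated splitting gives the binary digits of $U$. For (2) work under $\Pr_D$, let $\rho$ be the conditional distribution of $(T,U)$ given $\Gc$, and put
$$
V=\rho\big((-\infty,T)\times[0,1]\big)+\rho\big(\{T\}\times[0,U]\big).
$$
Almost surely $\rho$ has no atoms, as its second marginal has none. Hence under $\rho$, given $T=t$, the variable $V$ is uniform on the possibly degenerate interval $[F(t-),F(t)]$. This is also the distribution of a uniform variable $W$ given $F^{-1}(W)=t$. So under $\rho$ the pair $(T,V)$ is distributed as $(F^{-1}(W),W)$, which is (2). For (3) apply (2) to a variable $T$ that generates $\Fc$ over $\Ac$ on $D$.\hfill$\Box$

A variable that is uniform on $\Omega$ over $\Gc$ agrees with a given $\Gc$-measurable variable only on a null set, so its existence rules out relative atoms over $\Gc$. The hypothesis of \cite{DM} therefore reads $\Pr[\Omega_a]=0$. The number $\theta$ has a similar meaning.

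\begin{lemma}\label{theta}
We have $\theta=0$ if and only if every real random variable independent of $\Ac$ has a discrete distribution.
\end{lemma}
{\bf Proof} Let $Z$ be independent of $\Ac$, with distribution $\nu$, and let $Z=z_i$ on $B_i$ with $z_i$ $\Ac$-measurable. Then $\nu\ge\sum_iw_i\delta_{z_i}$ almost surely, so the atoms of $\nu$ have total mass at least $1-\theta$. Conversely let $\theta>0$ and $D=\Omega_c\cup\Omega_s$. Lemma \ref{pure} with $q_1=\theta\one_D/\Pr[D\mid\Ac]$ and $q_2=\one_D-q_1$ gives $B\subset D$ with $\Pr[B\mid\Ac]=\theta$. If $U$ is uniform on $B$ over $\Ac$, then $U\one_B$ is independent of $\Ac$ and not discrete.\hfill$\Box$

\section{Realisation of Transport Plans}

In this section and the next we fix a random variable $X\colon\Omega\to E$ and a loss $\ell(x,y)=\varphi(|x-y|)$, where $\varphi\colon[0,\infty)\to[0,\infty)$ is convex, nondecreasing and unbounded. A {\em plan on} $D\in\Fc$ is an $\Ac$-measurable kernel $\gamma$ of finite measures on $E\times E$ whose first marginal is $\Lc_D(X)$. Its second marginal is denoted by $\gamma^{(2)}$, and
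$$
\cost(\gamma)=\Er\Big[\int\ell\,d\gamma\Big].
$$

We use the following published facts.
\begin{enumerate}
\item[(a)] There is a Borel map $(\alpha,u)\mapsto h(\alpha,u)\in E$, defined for probability measures $\alpha$ on $E$ and $u\in[0,1]$, such that $h(\alpha,\cdot)$ sends Lebesgue measure to $\alpha$, \cite{BD}.
\item[(b)] For $E=\Rr$, the coupling of two distributions by their quantile functions minimises the integral of $\ell$, \cite[Theorem 2.9]{San}.
\item[(c)] For a continuous nonnegative loss, optimal couplings can be chosen to depend measurably on the marginals. A restriction of an optimal coupling of finite cost is optimal for its own marginals, \cite[Corollary 5.22 and Theorem 4.6]{Vil}.
\item[(d)] On Euclidean $\Rr^m$ with loss $|x-y|^p$, $1<p<\infty$, an optimal coupling of finite cost whose first marginal is absolutely continuous is carried by the graph of a map, \cite{GM}.
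\end{enumerate}

\begin{proposition}\label{real}
Let $\gamma$ be a plan of finite cost on $D\subset\Omega_c\cup\Omega_s$. In each of the following cases there is a random variable $Y\colon D\to E$ with $\Lc_D(Y)=\gamma^{(2)}$ and $\Er[\ell(X,Y)\one_D]\le\cost(\gamma)$.
\begin{enumerate}
\item $D$ contains no relative atom over $\Ac\vee\sigma(X)$. This holds whenever $D\subset\Omega_s$.
\item $\gamma^{(2)}$ is almost surely carried by a nonrandom countable set.
\item $E=\Rr$.
\item $E$ is Euclidean $\Rr^m$, $\varphi(r)=r^p$ with $1<p<\infty$, and $\Lc_D(X)$ is almost surely the sum of a discrete and an absolutely continuous measure.
\end{enumerate}
\end{proposition}
{\bf Proof} We may suppose $\Pr[D]>0$. Disintegrate $\Pr[d\omega]\gamma(\omega,dx,dy)$ with respect to $(\omega,x)$. This gives an $\Ac\otimes\Ec$-measurable probability kernel $\alpha(\omega,x,dy)$ such that, for $\Ac\otimes\Ec\otimes\Ec$-measurable $g\ge0$,
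\begin{equation}\label{dis}
\Er\Big[\int g(\cdot,x,y)\,\gamma(dx,dy)\Big]=\Er\Big[\one_D\int g(\cdot,X,y)\,\alpha(\cdot,X,dy)\Big].
\end{equation}

(1) This is the construction of \cite{DM}. By Lemma \ref{unif} there is $U$ uniform on $D$ over $\Ac\vee\sigma(X)$. For $Y=h(\alpha(\cdot,X),U)$, formula \eqref{dis} gives $\Lc_D(X,Y)=\gamma$. A relative atom over $\Ac\vee\sigma(X)$ is countably generated over $\Ac$, so $\Omega_s$ contains none.

(2) Let the countable set be $\{z_j\}$. Apply Lemma \ref{pure} with $\Gc=\Ac$, $q_j=\one_D\,\alpha(\cdot,X,\{z_j\})$ and $c_j=\ell(X,z_j)$, and put $Y=z_j$ on $C_j$. Both conclusions follow from \eqref{dis}.

(3) On $\{\Pr[D\mid\Ac]>0\}$ let $F^{-1}$ and $G^{-1}$ be the quantile functions of the two marginals of $\gamma/\Pr[D\mid\Ac]$. By Lemma \ref{unif}, $X=F^{-1}(\cdot,V)$ on $D$ with $V$ uniform on $D$ over $\Ac$. Put $Y=G^{-1}(\cdot,V)$ and apply (b) for each $\omega$.

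(4) By (c) we may suppose that $\gamma(\omega)$ is optimal for its marginals. Let $\mu=\Lc_D(X)$ and $D_0=D\cap\{\mu(\{X\})>0\}$. By (c) and (d), for almost every $\omega$ the restriction of $\gamma(\omega)$ to $\{x\mid\mu(\omega,\{x\})=0\}\times E$ is carried by a graph. Hence $\alpha(\cdot,X)$ is almost surely a Dirac measure on $D\setminus D_0$, and there we let $Y$ be the point that carries it. Next take $U$ uniform on $D$ over $\Ac$, put $\rho=\Lc_D(X,U)$, and define on $D_0$
$$
W=\rho(\{X\}\times[0,U])\,/\,\mu(\{X\}).
$$
Since $\rho$ has no atoms, $W$ is uniformly distributed under the normalised restriction of $\rho$ to $\{x\}\times[0,1]$, for each of the countably many atoms $x$ of $\mu$. So if $D_0$ is non-null, $W$ is uniform on $D_0$ over $\Ac\vee\sigma(X)$. With $Y=h(\alpha(\cdot,X),W)$ on $D_0$ we get $\Lc_D(X,Y)=\gamma$ from \eqref{dis}.\hfill$\Box$

\section{Random Subsequences and a Relaxed Problem}

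A {\em random subsequence} is given by $\Ac$-measurable integers $\tau_1<\tau_2<\cdots$. The following device is familiar from arbitrage theory, see Kabanov and Stricker \cite{KS}.

\begin{lemma}\label{sub}
\begin{enumerate}
\item A sequence $a_n$ of $\Ac$-measurable real variables tends to $\liminf a_n$ along some random subsequence.
\item Let $Z_n$ be $\Ac$-measurable with values in a separable metric space, and suppose that $\{Z_n(\omega)\mid n\ge1\}$ is almost surely relatively compact. Then some random subsequence converges almost surely.
\end{enumerate}
\end{lemma}
{\bf Proof} Put $b_n=\arctan a_n$, $\tau_0=0$, and let $\tau_k$ be the first $n>\tau_{k-1}$ with $|b_n-\liminf_j b_j|\le1/k$. This proves (1). For (2) take a dense sequence $(z_j)$, apply (1) successively to the distances from $Z_n$ to $z_1,z_2,\dots$, and take the diagonal subsequence. Along it all these distances converge, so it has only one cluster point.\hfill$\Box$

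We need a topology in which balls are compact. Let $(f_k)$ be dense in the unit ball of a predual of $E$, and let $E_w$ be $E$ with the metric $\sum_k2^{-k}|f_k(x-y)|$. Closed balls of $E$ are compact in $E_w$ by Alaoglu's theorem. As $E$ is separable, $E$ and $E_w$ have the same Borel sets. The loss is lower semicontinuous on $E_w\times E_w$ because $|x-y|=\sup_k|f_k(x-y)|$. In finite dimension $E_w$ has the usual topology.

\begin{proposition}\label{relax}
Suppose that
$$
v=\inf\{\Er[\ell(X,Z)]\mid Z\text{ independent of }\Ac\}<\infty.
$$
There are $\Ac$-measurable variables $y_i$, plans $\gamma_c$ on $\Omega_c$ and $\gamma_s$ on $\Omega_s$, and a nonrandom probability measure $\nu$ on $E$ such that
\begin{gather}
\sum_iw_i\delta_{y_i}+\gamma_c^{(2)}+\gamma_s^{(2)}=\nu\quad\text{almost surely},\label{law}\\
\sum_i\Er[\ell(X,y_i)\one_{B_i}]+\cost(\gamma_c)+\cost(\gamma_s)\le v.\label{val}
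\end{gather}
\end{proposition}
{\bf Proof} All topological notions refer to $E_w$, and measures converge against bounded continuous functions. Let $Y_n$ be a minimising sequence with $\Er[\ell(X,Y_n)]\le v+1$ and with distributions $\nu_n$. For large $r$,
\begin{equation}\label{tight}
\nu_n(\{|y|>2r\})\le\Pr[|X|>r]+(v+1)/\varphi(r).
\end{equation}
So $(\nu_n)$ is tight, and after passing to a nonrandom subsequence we have $\nu_n\to\nu$.

On $B_i$ write $X=x_i$ and $Y_n=y_{n,i}$ with $x_i,y_{n,i}$ $\Ac$-measurable. Put $\gamma_{n,c}=\Lc_{\Omega_c}(X,Y_n)$, $\gamma_{n,s}=\Lc_{\Omega_s}(X,Y_n)$ and $a_n=\Er[\ell(X,Y_n)\mid\Ac]$. Outside one null set we have for all $n$
\begin{gather}
\sum_iw_i\delta_{y_{n,i}}+\gamma_{n,c}^{(2)}+\gamma_{n,s}^{(2)}=\nu_n,\label{lawn}\\
\sum_iw_i\,\ell(x_i,y_{n,i})+\int\ell\,d\gamma_{n,c}+\int\ell\,d\gamma_{n,s}=a_n.\label{valn}
\end{gather}
Fix such an $\omega$. If $w_i>0$, then $y_{n,i}$ is an atom of $\nu_n$ of mass at least $w_i$, so $(y_{n,i})_n$ is norm bounded by \eqref{tight}. The measures $\gamma_{n,c}$ have a fixed first marginal and second marginals below $\nu_n$, so they are tight. The same holds for $\gamma_{n,s}$. Thus the sequence
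$$
Z_n=\big((y_{n,i})_{i\in I},\gamma_{n,c},\gamma_{n,s}\big)
$$
is almost surely relatively compact in a countable product of separable metrisable spaces.

The two parts of Lemma \ref{sub} give a random subsequence along which $a_n$ tends to $\liminf a_n$ and $Z_n$ tends to an $\Ac$-measurable limit $((y_i),\gamma_c,\gamma_s)$. The first marginals do not depend on $n$, so $\gamma_c$ and $\gamma_s$ are plans. Whatever the indices $\tau_k(\omega)$ are, $\nu_{\tau_k(\omega)}$ tends to the same measure $\nu$. Hence \eqref{lawn} and dominated convergence in $i$ give \eqref{law}. From \eqref{valn} and lower semicontinuity we get
$$
\sum_iw_i\,\ell(x_i,y_i)+\int\ell\,d\gamma_c+\int\ell\,d\gamma_s\le\liminf a_n.
$$
Taking expectations and using Fatou's lemma gives \eqref{val}.\hfill$\Box$

\section{The Construction of a Best Approximation}

\begin{theorem}\label{exist}
Let $1\le p\le\infty$ and $X\in L^p$. Each of the following conditions implies that $X$ has a best approximation.
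\begin{enumerate}
\item $\Pr[\Omega_c]=0$ or, more generally, $\Omega_c$ contains no relative atom over $\Ac\vee\sigma(X)$.
\item $\theta=0$.
\item $\dim E=1$.
\item $E$ is Euclidean $\Rr^m$, $1<p<\infty$, and the conditional distribution of $X$ given $\Ac$ is almost surely the sum of a discrete and an absolutely continuous measure.
\end{enumerate}
\end{theorem}
{\bf Proof} Let $d$ be the distance from $X$ to $\Ic_p$. For $p<\infty$ take $\varphi(r)=r^p$, so that $v=d^p$. For $p=\infty$ take $\varphi(r)=(r-d)^+$, so that $v=0$. In both cases a variable $Y$ independent of $\Ac$ with $\Er[\ell(X,Y)]\le v$ is a best approximation.

Take $y_i,\gamma_c,\gamma_s,\nu$ from Proposition \ref{relax}. Put $Y=y_i$ on $B_i$. On $\Omega_s$ define $Y$ from $\gamma_s$ by case (1) of Proposition \ref{real}. On $\Omega_c$ define $Y$ from $\gamma_c$ by the case of Proposition \ref{real} that has the same number as our assumption. This is possible in case (2) because, by \eqref{law}, the atoms of $\nu$ have total mass at least $1-\theta=1$ and $\gamma_c^{(2)}\le\nu$. It is possible in case (4) because $\Lc_{\Omega_c}(X)\le\Lc_\Omega(X)$.

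Now \eqref{law} says that $\Lc_\Omega(Y)=\nu$, so $Y$ is independent of $\Ac$, and \eqref{val} gives $\Er[\ell(X,Y)]\le v$.\hfill$\Box$

\section{Cases without a Solution and the Main Theorem}

In this section and the next, the examples require $\dim E\ge2$. By Mazur's theorem \cite[Theorem 1.20]{Phe}, the norm of the separable predual is G\^ateaux differentiable at some unit vector $f$. Equivalently, exactly one $e_2$ in the unit ball of $E$ satisfies $f(e_2)=1$. Therefore
\begin{equation}\label{exposed}
|f(x)|\le|x|,\text{ with equality if and only if }x\in\Rr e_2.
\end{equation}
Choose a unit vector $e_1$ with $f(e_1)=0$. In Euclidean space one can take the first two basis vectors, $f$ being the second coordinate.

We adapt the classical example of three parallel segments for which Monge's problem has no solution, \cite[Example 4.9]{Vil}. Here the target distribution is free, and the example has to be built inside the given pair $\Ac\subset\Fc$.

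\begin{theorem}\label{none}
Let $\dim E\ge2$ and $\theta>0$. Suppose that $A_0\in\Ac$ satisfies $\Pr[A_0]<1$ and $\Pr[A_0\cap\Omega_c]>0$. There is a bounded $X$ that has no best approximation for any $1<p\le\infty$. If $\Pr[A_0]<1/2$, it has none for $p=1$ either.
\end{theorem}
{\bf Proof} Choose $0<\eps\le\theta$ so small that $A=A_0\cap\{\Pr[\Omega_c\mid\Ac]\ge\eps\}$ is non-null, and put $a=\Pr[A]$. The set $(A\cap\Omega_c)\cup(A'\setminus\Omega_a)$ has conditional probability at least $\eps$. By Lemma \ref{pure} it contains a set $B$ with $\Pr[B\mid\Ac]=\eps$.

We now use Lemma \ref{unif}. On $A\cap B$ let $U$ be uniform over $\Ac$ and such that $\Fc$ and $\Ac\vee\sigma(U)$ have the same trace there. On $A'\cap B$ split a variable that is uniform over $\Ac$ into its first binary digit and the rest. This gives a fair sign $\xi$ and a uniform variable, also called $U$, such that $\Ac,U,\xi$ are independent under $\Pr_{A'\cap B}$. Define
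$$
X=\begin{cases}Ue_1&\text{on }A\cap B,\\ Ue_1+\xi e_2&\text{on }A'\cap B,\\ 0&\text{on }B'.\end{cases}
$$
For $p<\infty$ let $\kappa$ be the minimum of $s\mapsto a|s|^p+(1-a)|1-s|^p$ on $\Rr$ and put $d=(\eps\kappa)^{1/p}$. The minimum is attained at a single point $t$, with $0<t<1$ if $p>1$, and $t=1$ if $p=1$ and $a<1/2$. For $p=\infty$ put $t=d=1/2$.

We first show that the distance from $X$ to $\Ic_p$ is at most $d$. Let $U_n=\lfloor nU\rfloor/n$. Put $\xi_n=\xi$ on $A'\cap B$. On $A\cap B$ let $\xi_n$ be $1$ if $nU-\lfloor nU\rfloor<1/2$ and $-1$ otherwise. Then
$$
Y_n=\one_B\,(U_ne_1+t\xi_ne_2)
$$
has the same nonrandom conditional distribution on $A$ and on $A'$, so $Y_n\in\Ic_p$. The function $|X-Y_n|$ is within $1/n$ of $t\one_{A\cap B}+(1-t)\one_{A'\cap B}$, whose $L^p$ norm is $d$.

It remains to derive a contradiction from $Y\in\Ic_p$ and $\Vert X-Y\Vert_p\le d$. We claim that
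\begin{equation}\label{rigid}
\begin{aligned}
&Y=Ue_1+t\xi e_2&&\text{on }A'\cap B,\\
&Y-X\in\Rr e_2&&\text{on }A\cap\{|f(Y)|=t\}.
\end{aligned}
\end{equation}
Let $p<\infty$. Since $f(X)=0$ on $A$, and $Y$ has the same distribution under $\Pr_A$ and $\Pr_{A'}$,
\begin{align*}
\Er\big[|X-Y|^p\big]&\ge\Er\big[|f(X)-f(Y)|^p\big]\\
&=\Er_{A'}\big[a|f(Y)|^p+(1-a)|f(X)-f(Y)|^p\big]\\
&\ge\kappa\,\Er_{A'}\big[|f(X)|^p\big]=d^p.
\end{align*}
Both inequalities must be equalities. The first gives $Y-X\in\Rr e_2$ by \eqref{exposed}, and the second gives $f(Y)=tf(X)$ on $A'$. This proves \eqref{rigid}. Let $p=\infty$. Then $|f(Y)|\le1/2$ on $A$, hence on $\Omega$ by independence. On both sets in \eqref{rigid} we therefore have $|f(X-Y)|\ge1/2\ge|X-Y|$. This forces $Y-X\in\Rr e_2$ on these sets and $f(Y)=\xi/2$ on $A'\cap B$, so \eqref{rigid} holds again.

Let $\nu$ be the distribution of $Y$, and let $\pi$ be the uniform distribution on the union of two segments
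$$
S=\{ue_1\pm te_2\mid0<u\le1\}.
$$
The first line of \eqref{rigid} gives $\nu\ge\eps\pi$. The second line shows that $C=A\cap\{Y\in S\}$ is contained in $B$, and that $Y=Ue_1+t\zeta e_2$ on $C$ for some random sign $\zeta$. Since
$$
a\eps=\Pr[A\cap B]\ge\Pr[C]=a\,\nu(S)\ge a\eps,
$$
we get $C=A\cap B$, and the restriction of $\nu$ to $S$ is $\eps\pi$. For $G\in\Ac$ and Borel $F\subset S$ it follows that
$$
\Pr[G\cap C\cap\{Y\in F\}]=\Pr[G\cap A]\,\eps\,\pi(F)=\Pr[G\cap C]\,\pi(F).
$$
So under $\Pr_C$ the sign $\zeta$ is fair and independent of $\Ac\vee\sigma(U)$. But on $C$ every random variable is $\Ac\vee\sigma(U)$-measurable. This is the contradiction.\hfill$\Box$

\begin{theorem}\label{main}
Let $(\Omega,\Fc,\Pr)$ and $\Ac\subset\Fc$ be arbitrary, let $E$ be a nonzero separable dual Banach space and let $1<p\le\infty$. Every $X\in L^p$ has a best approximation independent of $\Ac$ if and only if at least one of the following holds.
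\begin{enumerate}
\item $\dim E=1$.
\item $\Ac$ is trivial.
\item Every real random variable independent of $\Ac$ is discrete.
\item $\Pr[\Omega_c]=0$.
\end{enumerate}
Each of these conditions is also sufficient for $p=1$.
\end{theorem}
{\bf Proof} By Lemma \ref{theta}, condition (3) means $\theta=0$. Under (2) take $Y=X$. Under (1), (3) or (4) apply Theorem \ref{exist}. If all four conditions fail, choose a set in $\Ac$ with probability strictly between $0$ and $1$. This set or its complement can serve as $A_0$ in Theorem \ref{none}.\hfill$\Box$

\begin{remark}{\rm
Suppose that $\Fc$ is countably generated up to null sets, as it is for every Borel probability on a Polish space. Then $\Omega_s$ is null and (4) implies (3). If $\Ac$ is nontrivial, $\dim E\ge2$ and $1<p\le\infty$, the problem is thus solvable for all $X$ exactly when all real variables independent of $\Ac$ are discrete.}
\end{remark}

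\begin{remark}\label{gap}{\rm
Take $\Omega=[0,1]$ with Lebesgue measure and let $\Ac$ be generated by $[0,1/2]$. The variable $2\omega$ modulo $1$ is uniform and independent of $\Ac$. By Theorem \ref{none} some bounded $X\colon\Omega\to\Rr^2$ nevertheless has no best approximation in $L^2$. So for $m\ge2$, Theorem 7 of \cite{DM}, as stated in the arXiv version and recalled in \cite{DM2}, needs a stronger hypothesis. Its proof sets $Y=h(\alpha(\cdot,X),U)$, and the computation of the conditional distribution of $Y$ uses that $U$ is independent of $\Ac\vee\sigma(X)$. With that assumption, which can always be arranged by enlarging $\Omega$, the proof is correct, and the existence statement falls under Theorem \ref{exist}(1).}
\end{remark}

\section{The Case of the $L^1$ Distance}

For $p=1$ a group that carries at least half of the probability can impose its own distribution on the others. This gives one more case of existence.

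\begin{theorem}\label{one}
Let $\dim E\ge2$ and suppose that some uniformly distributed variable is independent of $\Ac$. Every $X\in L^1$ has a best approximation if and only if $\Omega_c$ is null or is contained in an atom of $\Ac$ of probability at least $1/2$.
\end{theorem}
{\bf Proof} Here $\Omega_a$ is null and $\theta=1$. If $\Omega_c$ is null we apply Theorem \ref{exist}. Let $\Omega_c\subset A$, where $A$ is an atom of $\Ac$ of probability $a\ge1/2$. Proposition \ref{relax} with $\varphi(r)=r$ gives a plan $\gamma=\gamma_c+\gamma_s$ on $\Omega$ with $\gamma^{(2)}=\nu$ and $\cost(\gamma)\le v$. On $A$ it equals a nonrandom measure $\gamma_0(dz,dy)=\nu(dy)\beta(y,dz)$, whose first marginal $\mu_0$ is the distribution of $X$ under $\Pr_A$. Define a plan on $A'$ by
$$
\tilde\gamma(\omega,dx,dz)=\one_{A'}(\omega)\int_{y\in E}\gamma(\omega,dx,dy)\,\beta(y,dz).
$$
Its second marginal is $\one_{A'}\mu_0$. By the triangle inequality and $1-a\le a$,
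$$
\cost(\tilde\gamma)\le\Er\Big[\one_{A'}\int\ell\,d\gamma\Big]+(1-a)\int\ell\,d\gamma_0\le\cost(\gamma).
$$
Define $Y$ on $A'\subset\Omega_s$ from $\tilde\gamma$ by Proposition \ref{real}, and put $Y=X$ on $A$. Then $\Lc_\Omega(Y)=\mu_0$ and $\Vert X-Y\Vert_1\le v$.

Conversely suppose that the condition fails. The set $\{\Pr[\Omega_c\mid\Ac]>0\}$ contains $\Omega_c$. If it contains some $A_0\in\Ac$ with $0<\Pr[A_0]<1/2$, we apply Theorem \ref{none}. The only other possibility is that $\Ac$ has two atoms $A,A'$ of probability $1/2$, both meeting $\Omega_c$ in a non-null set.

In that case choose $B\subset\Omega_c$ with $\Pr[B\mid\Ac]=\eps>0$ constant. By Lemma \ref{unif}, on each of $A\cap B$ and $A'\cap B$ the trace of $\Fc$ is generated by a uniform variable. Cutting $[0,1]$ into two intervals and rescaling them, we can replace this variable by an independent pair $(U,\xi)$ that generates the same trace, with $U$ uniform and $\xi\in\{0,1\}$. We arrange that $\xi$ has mean $1/3$ on $A\cap B$ and mean $1/2$ on $A'\cap B$. Put $X=\one_B(Ue_1+\xi e_2)$. For $Y\in\Ic_1$ we have $\Er[f(Y)\one_A]=\Er[f(Y)\one_{A'}]$, and hence
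$$
\Vert X-Y\Vert_1\ge\Er[f(Y-X)\one_A]+\Er[f(X-Y)\one_{A'}]=\eps/12.
$$
This bound is approached by $\one_B(U_ne_1+\xi_ne_2)\in\Ic_1$, where $U_n=\lfloor nU\rfloor/n$, $\xi_n=\xi$ on $A\cap B$, and $\xi_n=\xi\one_{\{nU-\lfloor nU\rfloor<2/3\}}$ on $A'\cap B$.

If $Y$ attains the bound, then \eqref{exposed} gives $Y=\one_BUe_1+\eta e_2$, with $\eta\ge\xi$ on $A\cap B$ and $\eta\le\xi$ on $A'\cap B$. The set $B$ is determined by $Y$, so $(U,\eta)$ has the same distribution under $\Pr_{A\cap B}$ and $\Pr_{A'\cap B}$. On each of these two sets $\eta$ is a function of $(U,\xi)$. The conditional probability of $\{\eta\ge1\}$ given $U$ therefore takes its values in $\{1/3,1\}$ on the first set and in $\{0,1/2\}$ on the second. This is impossible.\hfill$\Box$

For $p=1$, $\dim E\ge2$ and $\Pr[\Omega_a]>0$, Theorems \ref{exist} and \ref{none} still apply, but we do not have a complete characterisation.

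\section{Uniqueness of the Solution}

We use the theorem of Efimov and Stechkin \cite{ES}, which reads as follows. Let $M$ be a subset of a smooth and uniformly convex Banach space. Suppose that every point of the space has exactly one nearest point in $M$, and that each of its minimising sequences in $M$ has a subsequence converging in norm to a point of $M$. Then $M$ is convex.

\begin{theorem}\label{unique}
Let $E$ be Euclidean $\Rr^m$, $m\ge1$, and let $1<p<\infty$. The following are equivalent.
\begin{enumerate}
\item Every $X\in L^p$ has at most one best approximation.
\item Every $X\in L^p$ has exactly one best approximation.
\item The events independent of $\Ac$ form a $\sigma$-algebra $\Bc$.
\end{enumerate}
For $p=2$ the best approximation is then $\Er[X\mid\Bc]$.
\end{theorem}
{\bf Proof} The space $L^p$ is smooth and uniformly convex. Under (3), $\Ic_p$ is the closed subspace $L^p(\Bc)$, which gives (2) and the last assertion. Clearly (2) implies (1). We assume (1) and prove (3). We may suppose that $\Ac$ is nontrivial. Fix a unit vector $e$.

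{\em Step 1. Two real variables that are independent of $\Ac$ and have the same distribution are equal.} By passing to level sets, it suffices to treat two events $C_1,C_2$ of equal probability, each independent of $\Ac$. Take $A\in\Ac$ with $0<a=\Pr[A]<1$ and put $X=\one_{A\cap C_1}e$. For $Z\in\Ic_p$,
$$
\Vert X-Z\Vert_p^p=\Er_A\big[a\,|\one_{C_1}e-Z|^p+(1-a)|Z|^p\big].
$$
The integrand is pointwise minimal when $Z=s\one_{C_1}e$ on $A$, where $s\in(0,1)$ minimises $a|1-s|^p+(1-a)|s|^p$. Both $s\one_{C_1}e$ and $s(\one_{A\cap C_1}+\one_{A'\cap C_2})e$ belong to $\Ic_p$ and have this form on $A$, so both are best approximations. Hence $A'\cap C_1=A'\cap C_2$. Exchanging $A$ and $A'$ gives $C_1=C_2$.

{\em Step 2. If real variables $Z_n$ are independent of $\Ac$ and their distributions $\nu_n$ converge to a probability measure $\nu$, then $Z_n$ converges almost surely.} Suppose first that $D=\Omega_c\cup\Omega_s$ is non-null. Let $U$ be uniform on $D$ over $\Ac$, and let $F_n^{-1}$ be the conditional quantile function of $Z_n$ given $\Ac$ under $\Pr_D$. Replacing $Z_n$ on $D$ by $F_n^{-1}(\cdot,U)$ or by $F_n^{-1}(\cdot,1-U)$ does not change $\Lc_\Omega(Z_n)$. By Step 1 these three variables agree on $D$, and by monotonicity they equal $F_n^{-1}(\cdot,1/2)$.

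So $Z_n$ agrees with an $\Ac$-measurable variable on $D$ as well as on each $B_i$. For this step we add $D$, if it is non-null, to the family $(B_i)$, with weight $\Pr[D\mid\Ac]$. Then
$$
Z_n=\sum_iz_{n,i}\one_{B_i},\qquad\sum_iw_i\delta_{z_{n,i}}=\nu_n,
$$
with $\Ac$-measurable $z_{n,i}$ vanishing on $\{w_i=0\}$. Since $(\nu_n)$ is tight, each sequence $(z_{n,i})_n$ is almost surely bounded. Fix $j$. Lemma \ref{sub} gives a random subsequence along which every $z_{n,i}$ tends to a limit $z_i$, with $z_j=\liminf_nz_{n,j}$. The variable $\sum_iz_i\one_{B_i}$ has conditional distribution $\sum_iw_i\delta_{z_i}=\nu$, so it is independent of $\Ac$. The same construction works with $\limsup$ in place of $\liminf$. By Step 1 the two variables so obtained are equal, so $Z_n$ converges almost surely on $B_j$.

{\em Step 3.} Let $X\in L^p$ and let $Y_n\in\Ic_p$ be a minimising sequence. It is bounded in $L^p$, so a subsequence converges in distribution. By Step 2, applied to the coordinates, this subsequence converges almost surely. Its limit $Y$ is independent of $\Ac$, and is a best approximation by Fatou's lemma. Thus $\Vert X-Y_n\Vert_p\to\Vert X-Y\Vert_p$, and together with almost sure convergence this gives convergence in $L^p$ along the subsequence. In view of (1), the theorem of Efimov and Stechkin shows that $\Ic_p$ is convex.

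If the events $C_1$ and $C_2$ are each independent of $\Ac$, then so is $\frac12(\one_{C_1}+\one_{C_2})e$, and hence so is $C_1\cap C_2$. The events independent of $\Ac$ always form a Dynkin system. Being stable under intersection, they form a $\sigma$-algebra.\hfill$\Box$

\end{document}
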